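Claude

*Autonomous unpublished manuscript*

*Note*

# A short proof of the minimal description of the permutahedron of a series-parallel poset

**Abstract**

The linear extensions of a finite poset $P$, read as vectors of positions, span the permutahedron $\operatorname{Perm}(P)$. For series-parallel $P$, Schulz (1995) obtained a complete and minimal linear description of this polytope by pruning a larger system due to von Arnim, Faigle and Schrader (1990). We give a short proof of his theorem that bypasses the larger system. Completeness follows from one induction on the minimal system itself, and minimality from explicit linear extensions. Only elementary facts about polyhedra are assumed.

## 1. The permutahedron and its dimension

Let $P$ be a poset with $n\ge 1$ elements; subsets carry the induced order. A *linear extension* is an order-preserving bijection $\pi:P\to\{1,\dots,n\}$. We view it both as a list of the elements and as a vector in $\mathbb R^P$. The convex hull of these vectors is $\operatorname{Perm}(P)$. For $S\subseteq P$ put $x(S)=\sum_{u\in S}x_u$ and $f(S)=\frac12|S|(|S|+1)$.

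The series composition $X*Y$ of disjoint posets puts all of $X$ below all of $Y$. The parallel composition $X\parallel Y$ adds no relations. A poset is *series-parallel* if it is built from singletons by these two operations. Its nonempty subsets are then series-parallel too.

Call a poset *irreducible* if it is nonempty and is not a series composition of two nonempty posets. An element outside a connected component of the incomparability graph cannot lie between two incomparable elements of that component, so it lies above the whole component or below it. Thus the components can be numbered so that $P=P_1*\dots*P_k$. This is the *series decomposition*, and $P$ is irreducible exactly when $k=1$. With $s_i=|P_1|+\dots+|P_{i-1}|$ we have

$$\operatorname{Perm}(P)=\prod_{i=1}^k\bigl(\operatorname{Perm}(P_i)+s_i\mathbf 1\bigr).\tag{1}$$

The following result is Theorem 1.1 of [6], where it is also proved by adjacent transpositions.

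**Theorem 1.1.** *For any poset $P=P_1*\dots*P_k$ in series decomposition, the affine hull of $\operatorname{Perm}(P)$ is given by the independent equations*

$$x(P_i)=f(P_i)+s_i|P_i|,\qquad i=1,\dots,k.\tag{2}$$

*In particular, $\dim\operatorname{Perm}(P)=n-k$.*

**Proof.** The equations hold by (1) and have disjoint supports. For incomparable $u,v$, list the elements below $u$ or $v$, then $u$ and $v$ in either order, then the rest. This gives two linear extensions with difference $e_u-e_v$. As the $P_i$ are the components of the incomparability graph, these differences span all vectors that sum to zero on each $P_i$. □

## 2. Two families of facets

An *ideal* is a downward closed subset. A set $C$ is *convex* if $u<w<v$ and $u,v\in C$ imply $w\in C$. It is *bipartite* if $C=A*B$ with $A$ and $B$ irreducible. We use the inequalities of von Arnim, Faigle and Schrader [1]:

$$x(I)\ge f(I)\qquad\text{for an ideal } I,\tag{3}$$

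$$|A|\,x(B)-|B|\,x(A)\ge\tfrac12|A||B|(|A|+|B|)\qquad\text{for a bipartite convex set } A*B.\tag{4}$$

Every linear extension $\pi$ satisfies (3), with equality exactly when it lists $I$ first. It also satisfies (4), with equality exactly when it lists $A\cup B$ consecutively. Indeed, if $m$ is the last position used by $A$, then

$$\frac{\pi(A)}{|A|}\le m-\frac{|A|-1}{2},\qquad \frac{\pi(B)}{|B|}\ge m+\frac{|B|+1}{2},$$

and both bounds are attained precisely in the consecutive case. Note that (4) is unaffected by adding a constant to all coordinates in $A\cup B$.

A *cut* of an irreducible poset is a partition $(I,J)$ of it into two irreducible sets, of which $I$ is an ideal. The next statement and its proof are those of [6, Theorem 2.1].

**Theorem 2.1.** *Let $P=P_1*\dots*P_k$ be any poset in series decomposition, and let $\hat I$ be an ideal of $P_i$. For $I=P_1*\dots*P_{i-1}*\hat I$, inequality (3) defines a facet if and only if $(\hat I,P_i\setminus\hat I)$ is a cut of $P_i$.*

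**Proof.** The face is $\operatorname{Perm}(I*(P\setminus I))$. By Theorem 1.1 it is a facet exactly when $I*(P\setminus I)$ has $k+1$ series components, which is the stated condition. □

For (4), Schulz relies on a facet theorem of [1]; arbitrary posets are treated in [2]. In the case we need, it is enough to move one side of a parallel composition across the other.

**Theorem 2.2.** *Let $P=X\parallel Y$ with $X,Y$ nonempty. Then (4) defines a facet for every bipartite convex set $C=A*B$.*

**Proof.** Each element of $A$ is comparable with each element of $B$, so we may assume $C\subseteq X$. By convexity, $X$ has a linear extension in which $C$ is consecutive: list the elements outside $C$ that lie below some element of $C$, then $C$, then the rest. Divide this list into $|X|-|C|+1$ blocks, namely $C$ and singletons. Append a linear extension $y_1,\dots,y_q$ of $Y$.

Reordering inside $C$ gives linear extensions that are tight for (4) and span an affine space of dimension $|C|-2$, by Theorem 1.1. Starting from one of them, move $y_1$ to the front, one block at a time. Then let $y_2,\dots,y_q$ in turn jump over all of $X$. These are $n-|C|$ moves, and each produces a tight linear extension.

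Each move changes a linear function that was constant on all earlier lists. This function is $x(Z)$ when $y_1$ passes the block $Z$, and $x_{y_j}$ when $y_j$ jumps for $j\ge2$. So each move raises the dimension by one, and the face has dimension at least $n-2$. It is a proper face, since $Y$ can be inserted between $A$ and $B$. As $\dim\operatorname{Perm}(P)=n-1$, it is a facet. □

## 3. The description for series-parallel posets

For an irreducible poset $P$, let $R(P)$ be the set of $x\in\mathbb R^P$ satisfying

- the equation $x(P)=f(P)$,
- inequality (3) for every cut $(I,J)$ of $P$, and
- inequality (4) for every bipartite convex set.

Both parts of a cut are irreducible, so we can use induction within this class of posets and with these constraints alone. The following observation makes the constraints pass to the parts.

$(\ast)$ *If $U,V$ are disjoint irreducible subsets and no element of $V$ is below an element of $U$, then $U\cup V$ is either irreducible or equal to $U*V$.*

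Indeed, one incomparable pair between $U$ and $V$ makes the incomparability graph of the union connected.

**Theorem 3.1.** *If $P$ is irreducible and series-parallel, then $R(P)=\operatorname{Perm}(P)$.*

**Proof.** We know that $\operatorname{Perm}(P)\subseteq R(P)$. We prove the converse by induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and $x\in R(P)$.

(i) *Suppose that $x(I)=f(I)$ for some cut $(I,J)$.* We claim that $x|_I\in R(I)$ and $x|_J-|I|\mathbf 1\in R(J)$. The two equations hold because $f(P)=f(I)+f(J)+|I||J|$. The inequalities (4) are inherited, since convex subsets of $I$ or $J$ are convex in $P$. It remains to check the cuts of $I$ and $J$. Here we use that $x(I)=\pi(I)$ and $x(J)=\pi(J)$ for every linear extension $\pi$ listing $I$ first.

Let $(S,T)$ be a cut of $I$, and let $\pi$ list $S,T,J$ in this order. By $(\ast)$, either $(S,T\cup J)$ is a cut of $P$, or $T\cup J=T*J$ is bipartite and convex. The corresponding constraint of $R(P)$ is tight at $\pi$. It gives $x(S)\ge\pi(S)$ in the first case and $x(T)\le\pi(T)$ in the second. Either way, $x(S)\ge\pi(S)=f(S)$.

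Let $(S,T)$ be a cut of $J$, and let $\pi$ list $I,S,T$ in this order. Now either $(I\cup S,T)$ is a cut of $P$, or $I\cup S=I*S$ is bipartite and convex. The corresponding constraint is again tight at $\pi$, and gives $x(S)\ge\pi(S)=f(S)+|I||S|$.

This proves the claim. By induction and (1), $x\in\operatorname{Perm}(I*J)\subseteq\operatorname{Perm}(P)$.

(ii) *Now let $x\in R(P)$ be arbitrary.* Write $P=X\parallel Y$ with $|X|\ge|Y|\ge1$, and let $d$ be the vector equal to $|Y|$ on $X$ and to $-|X|$ on $Y$. Along the line $x+\mathbb Rd$, the sum of all coordinates is constant. So is the left side of each inequality (4), because $A*B$ lies in $X$ or in $Y$.

Deleting an element of $X$ leaves a parallel composition or a singleton, hence an irreducible poset. If $a$ is minimal and $b$ is maximal in $X$, then $(\{a\},P\setminus\{a\})$ and $(P\setminus\{b\},\{b\})$ are therefore cuts. They force $z_a\ge1$ and $z_b\le n$ for all $z\in R(P)$. Since $d_a=d_b>0$, the line meets $R(P)$ in a bounded segment, possibly a point.

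At each end of this segment, a constraint that varies along the line is tight, and it can only be the inequality of a cut. By (i), both ends lie in $\operatorname{Perm}(P)$, and hence so does $x$. □

We arrive at Schulz's theorem [6, Theorem 3.2].

**Theorem 3.2.** *Let $P$ be series-parallel, with series decomposition $P_1*\dots*P_k$. Then $\operatorname{Perm}(P)$ is the solution set of the equations (2) together with the following inequalities, for $i=1,\dots,k$:*

(a) *inequality (3) for $I=P_1*\dots*P_{i-1}*\hat I$, whenever $(\hat I,P_i\setminus\hat I)$ is a cut of $P_i$;*

(b) *inequality (4) for every bipartite convex set $A*B\subset P_i$.*

*This system is minimal: the equations are independent and define the affine hull, and the inequalities correspond bijectively to the facets.*

**Proof.** Theorem 1.1 covers the equations. Subtract $s_i$ from the coordinates in $P_i$. Given (2), the constraints with index $i$ then become those of $R(P_i)$. A facet of the product (1) is obtained by replacing exactly one factor by one of its facets. We may therefore assume $k=1$, and also $n\ge2$, so that $P$ is a parallel composition.

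The system is complete by Theorem 3.1, and all its inequalities define facets by Theorems 2.1 and 2.2. If two of them define the same facet, their coefficient vectors agree up to a positive factor and an added multiple of $\mathbf 1$. They then have the same level sets in the same order. Listed by increasing coefficient, these sets are $(J,I)$ for a cut, and $(A,\ P\setminus(A\cup B),\ B)$ for a bipartite convex set. The middle set is nonempty because $P$ is irreducible. So the level sets determine the inequality, and the facets are distinct. □

## 4. The remaining constraints and earlier proofs

The classification of facet defining bipartite convex sets [6, Theorem 3.1] was not needed above. It now follows quickly, using the description of the face from [1, 6].

**Corollary 4.1.** *Let $P=P_1*\dots*P_k$ be series-parallel and in series decomposition. A bipartite convex set $A*B$ defines a facet if and only if it lies in one $P_i$, or else $A\subseteq P_i$ and $B\subseteq P_{i+1}$ for some $i$, with one of $P_i\setminus A$ and $P_{i+1}\setminus B$ empty and the other irreducible.*

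**Proof.** Sets inside one $P_i$ are covered by Theorem 3.2. Otherwise, irreducibility and convexity give $A\subseteq P_i$ and $B\subseteq P_{i+1}$ for some $i$, with $A$ upward closed in $P_i$ and $B$ an ideal of $P_{i+1}$. The face is then the permutahedron of

$$P_1*\dots*P_{i-1}*(P_i\setminus A)*A*B*(P_{i+1}\setminus B)*P_{i+2}*\dots*P_k.$$

This poset has $k+1$ series components exactly under the stated condition. Apply Theorem 1.1. □

The proof in [6] imports two results from [1]: the completeness of the system of all ideal and convex set constraints, and the facet property of bipartite convex sets inside a series component. It then classifies the other constraints, sets aside the nonbipartite convex sets, and identifies duplicate facets. Here Theorems 3.1 and 2.2 replace the two imported results, and no constraint has to be discarded.

Related results hold in settings that we do not treat. Queyranne and Wang [4] found the minimal system for the scheduling polyhedron with series-parallel precedence constraints and arbitrary processing times. Goemans and Williamson [3] reproved its completeness by a primal-dual analysis of Lawler's algorithm. Schrader, Schulz and Wambach [5] gave a complete description for base polytopes of series-parallel posets with compatible supermodular functions.

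Two devices in the proof of Theorem 3.1 are not claimed as new: splitting at a tight ideal, and shifting the two sides of a parallel composition against each other. We recall them from the inductive treatment of the larger system in [1, 5], but have not checked this attribution against the full texts. The contribution of this note is the use of $(\ast)$ to run the induction on the minimal system, together with the direct count in Theorem 2.2.
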